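# The Look-Ahead Capacity of Cubic Spline Smoothing Compensation

Claude

*Autonomous unpublished manuscript*

## Abstract

An ODE-RNN reads an irregularly sampled sequence from left to right, but a good interpolant also depends on later observations. In the hidden cubic spline smoothing compensation (hidden CSSC) of Shi et al., the only route from later observations to earlier outputs is a fixed spline correction. We determine how much information this route carries. Each hidden coordinate is worth exactly $\log_2(2+\sqrt3)\approx1.9$ bits per observation under regular sampling, and strictly more under irregular sampling. This gives the best long-run mean squared error of the architecture for every stationary ergodic signal and every width $m\ge2$, and an exact criterion for matching the Bayes smoother. Width two suffices for a noiseless Markov signal of any dimension, Matérn signals have an explicit critical width, and no width suffices for the squared-exponential Gaussian process.

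## 1 Introduction

ODE-RNNs (Rubanova et al., 2019) evolve a hidden state by a differential equation and update it at each observation. They are causal, so their natural target is the filter, the conditional mean given the past. The target in interpolation is the Bayes smoother, the conditional mean given all observations.

Shi et al. (2020) add a piecewise cubic function to the hidden state to remove its jumps, and decode the result. This correction also moves information backward in time, since a jump at one observation bends the curve on all earlier intervals. The network chooses its own jumps and the decoder is nonlinear, so the jumps can serve as messages. *Can a forward network with this correction match the Bayes smoother, and how wide must its hidden state be?*

We answer with a coding theorem. On long sequences, a hidden CSSC of width $m$ is exactly as good as the best interpolation rule whose past output reveals at most $m\gamma$ nats about the next observation. Here $\gamma$ is the growth exponent of a cubic spline that vanishes at all sampling times. The lower bound covers the usual network components, and the upper bound is achieved by tanh networks that do not depend on the sequence length. We then evaluate the answer for Gaussian signals.

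## 2 Related Work

Shi et al. (2020) analyze the error when the correction is applied to the output, and study hidden CSSC experimentally. Neural jump ODEs provably approach the optimal causal predictor as the networks grow (Herrera et al., 2021; Krach et al., 2026). Neural controlled differential equations driven by cubic splines are universal when the width is unrestricted (Kidger et al., 2020). Morrill et al. (2021) stress that such splines look into the future, and Turek et al. (2020) imitate bidirectional networks by delaying the output. We know of no earlier determination of the optimal risk of these models at a given width.

The exponential growth of splines vanishing at their knots is due to Birkhoff & de Boor (1964); see de Boor (1976). The factor $2+\sqrt3$ for equal spacing is classical (Schoenberg, 1973).

Our proof passes through source coding with feedforward or causal side information (Weissman & Merhav, 2003; Weissman & El Gamal, 2006; Venkataramanan & Pradhan, 2007; Permuter et al., 2011). Lemma 5 adapts that theory to function-valued, non-causal targets. Reading a message by magnifying a real number recalls Schalkwijk & Kailath (1966). Our threshold resembles the data-rate theorem of control (Nair & Evans, 2004), and Blaschke products also occur in Gaussian feedback capacity (Kim, 2010). The contribution here is the equivalence between the architecture and a coding problem, together with the resulting formulas.

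## 3 Methods

We set up the problem (Sec. 3.1) and recall the model (Sec. 3.2). We then define the exponent $\gamma$ (Sec. 3.3), state the main theorem (Sec. 3.4), and give closed forms (Sec. 3.5). Logarithms are natural.

### 3.1 Problem Definition

A signal $x(t)\in\mathbb R^d$ is sampled at times $t_k$, $k\in\mathbb Z$, with $t_0=0$ and gaps $\tau_k=t_k-t_{k-1}>0$. The observation at $t_k$ is $x_k\in\mathbb R^d$. It need not equal $x(t_k)$. Write
$$\xi_k=(\tau_k,x_k),\qquad \mathcal F_k=\sigma(\xi_j:j\le k),\qquad X_k(s)=x(t_{k-1}+s)\mathbf 1\{s<\tau_k\}.$$
We view $X_k$ in $L^2(\mathbb R_+;\mathbb R^d)$, with norm $\|\cdot\|$. Throughout, $(\xi_k,X_k)$ is stationary and ergodic, and $E\|X_1\|^2$, $E\tau_1$ and $E|\log\tau_1|$ are finite. Poisson sampling and signal-dependent sampling are allowed.

A *rule* is a sequence $Y=(Y_k)$ in which $Y_k\in L^2([0,\tau_k];\mathbb R^d)$ is a fixed measurable function of $(\xi_{k+j})_{j\in\mathbb Z}$, with $E\|Y_1\|^2<\infty$. Its risk is $\mathcal R(Y)=E\|X_1-Y_1\|^2$. The Bayes smoother $\bar X_k=E[X_k\mid\mathcal F_\infty]$ has the least risk, $\mathcal R_*$. The online rule $E[X_k\mid\mathcal F_k]$, which sees nothing beyond the right end of the current interval, has risk $\mathcal R_{\rm on}$.

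### 3.2 Background of Hidden CSSC

A model of *width* $m$ reads the observations at $t_0,\dots,t_n$ into a state $h(t)\in\mathbb R^m$:
$$h(t_0^-)=0,\qquad h(t_k^+)=\mathrm{RNNCell}(h(t_k^-),x_k),\qquad \dot h=f(h)\ \text{ between observations}.\tag{1}$$
The compensation $c$ is the piecewise cubic function for which $\hat h=h+c$ is $C^2$, satisfies $\hat h(t_k)=h(t_k^+)$, and has zero second derivative at $t_0$ and $t_n$. Imposing $\ddot c=0$ at the two ends instead changes nothing below. The output is $o=g(\hat h)$.

A model is *admissible* if $f$ is $C^1$ with $f$ and $Df$ bounded, $g$ is Lipschitz, and the cell is measurable with $|\mathrm{RNNCell}(h,x)|_\infty\le|h|_\infty+C$. GRU cells satisfy this inequality. A *tanh model*, in which all three maps are multilayer perceptrons with tanh activations, is admissible. Define
$$\mathcal R_m=\inf_{\text{tanh models of width }m}\ \limsup_{n\to\infty}\ \frac1nE\int_{t_0}^{t_n}|x(t)-o(t)|^2dt.\tag{2}$$
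The internal layers of the perceptrons may have any size.

### 3.3 Spline Exponent

A *null spline* is a $C^2$ piecewise cubic function that vanishes at every $t_k$.

**Theorem 1.** *The recursion*
$$r_k=\frac{\tau_k}{\tau_{k-1}}v_{k-1},\qquad v_k=\frac{12+4r_k}{4+r_k}\qquad(k\in\mathbb Z)\tag{3}$$
*has a unique solution with $v_k\in[3,4]$. It defines a null spline $N$ with $\dot N(t_0)=1$ and $\tau_k\ddot N(t_k)=v_k\dot N(t_k)$. Almost surely,*
$$\lim_{n\to\infty}\tfrac1n\log|\dot N(t_n)|=\gamma:=E\log(2+r_1/2)\ \ge\ \log(2+\sqrt3).\tag{4}$$
*Equality holds if and only if the gaps are constant.*

Appx. A gives the proof.

### 3.4 Optimal Risk at Every Width

Define the *leak* of a rule as the conditional mutual information
$$\mathcal L(Y)=I\big(\xi_1;(Y_k)_{k\le0}\mid\mathcal F_0\big)\in[0,\infty].\tag{5}$$
It measures what the curve drawn up to $t_0$ reveals about the next observation, beyond what the earlier observations reveal. It is a transfer entropy in the sense of Schreiber (2000).

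**Theorem 2.** *For every $m\ge2$,*
$$\mathcal R_m=\inf\{\mathcal R(Y):\ \mathcal L(Y)\le m\gamma\}.\tag{6}$$
*The value is unchanged if Eq. (2) allows all admissible models or uses $\liminf$. Moreover,*
$$\mathcal R_m=\mathcal R_*\quad\Longleftrightarrow\quad m\gamma\ge\mathcal L(\bar X).$$

Appx. B gives the proof, which rests on two observations.

**Lower bound.** The compensated state equals an online term plus a null spline times one vector $Z\in\mathbb R^m$. The null spline grows like $e^{n\gamma}$, so about $nm\gamma$ nats describe $Z$ accurately enough for the whole sequence.

**Construction.** At the end of a block of $B$ observations, the network writes a message into a kink of its trajectory. The correction carries it back through the block. The next block's message arrives weaker by a factor of about $e^{B\gamma}$, so almost $e^{Bm\gamma}$ messages remain distinguishable. The same $m$ coordinates can also hold a clock and the memory of the past, at other scales.

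### 3.5 Closed Forms for Gaussian Signals

In this subsection the $d$ coordinates of the signal and its observations are independent copies of one centered Gaussian model, sampled at common times. We take $m\ge2$.

**Theorem 3.** *Suppose the gaps are constant and the observations have nonzero one-step prediction error. For one coordinate, let $\varepsilon_k$ be the normalized prediction errors and $b_j=E[X_0\varepsilon_{j+1}]$. Put $\alpha=(2-\sqrt3)^{m/d}$. Then*
$$\mathcal R_m-\mathcal R_*=d\,\min_\theta\sum_{l\ge0}\Big\|\sum_{i\ge0}\theta_ib_{l+i}\Big\|^2,\tag{7}$$
*where $\theta(z)=\sum\theta_iz^i$ ranges over real power series with $|\theta|\le1$ on the unit disc and $\theta_0\ge\alpha$. In particular,*
$$\mathcal R_m-\mathcal R_*\le\alpha^2(\mathcal R_{\rm on}-\mathcal R_*).\tag{8}$$
*If $b_j=\rho^jb_0$ with $|\rho|<1$, then*
$$\mathcal R_m-\mathcal R_*=\Big(\frac{(\alpha-|\rho|)_+}{1-\alpha|\rho|}\Big)^2(\mathcal R_{\rm on}-\mathcal R_*).\tag{9}$$

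The next result allows irregular sampling and noise. The Matérn process of order $p\in\{1,2,\dots\}$, or smoothness $p-\frac12$, is the stationary solution of $(\frac d{dt}+\lambda)^px=$ unit white noise, where $\lambda>0$.

**Theorem 4.** *Let each coordinate be such a process, observed with independent $\mathcal N(0,\sigma^2)$ errors, $\sigma\ge0$. Let the gaps be independent of the signal and errors, and lie in a compact subset of $(0,\infty)$. Let $S=\operatorname{Var}(x_1\mid\mathcal F_0,\tau_1)$ for one coordinate. Then*
$$\mathcal L(\bar X)=d\,E\Big[p\lambda\tau_1+\log\frac S{\psi(\tau_1)}\Big],\tag{10}$$
*where $\psi=\sigma^2$ if $\sigma>0$, and otherwise*
$$\psi(\tau)=\frac1{((p-1)!)^2}\int_0^\tau\big(s(\tau-s)\big)^{p-1}e^{\lambda(\tau-2s)}ds.$$
*For constant gaps, with either $p=2,\sigma=0$ or $p=1,\sigma>0$, Eq. (9) holds with $|\rho|=e^{-\mathcal L(\bar X)/d}$.*

These theorems are proved in Appx. C and D.

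## 4 Examples

### 4.1 Markov Signals

Let a Markov signal be observed without noise at times independent of it. Then $\bar X_k$ depends only on $x_{k-1},x_k,\tau_k$, so its leak is zero. Width two reaches the Bayes risk for every $d$.

### 4.2 Matérn Signals

Take unit gaps, $\sigma=0$ and $\lambda\to0$, which is the dense sampling limit. Then $\psi\to1/(2p-1)!$. The Kolmogorov–Szegő formula and monotone convergence give
$$\log S\to\frac1{2\pi}\int_{-\pi}^{\pi}\log\sum_{l\in\mathbb Z}(\omega+2\pi l)^{-2p}\,d\omega.$$
The sum equals $|E_p(e^{i\omega})|/\big((2p-1)!\,(2\sin\frac\omega2)^{2p}\big)$, where $E_p$ is the monic Euler–Frobenius polynomial of degree $2p-2$ (Schoenberg, 1973). For instance, $E_2=z^2+4z+1$. By Jensen's formula, $\mathcal L(\bar X)/d$ tends to the sum of $\log|z|$ over the roots of $E_p$ outside the unit disc.

| Smoothness | 1/2 | 3/2 | 5/2 | 7/2 |
|---|---|---|---|---|
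| Limit of $\mathcal L(\bar X)/d$ | 0 | 1.317 | 3.987 | 7.418 |
| Critical ratio $m/d$ | 0 | 1 | 3.03 | 5.63 |

A densely sampled scalar Matérn-5/2 signal thus needs width exactly 4, and a seven-dimensional one needs width 22.

### 4.3 Analytic Signals

Take the Gaussian process with covariance $e^{-(t-t')^2}$, sampled regularly without noise. The map $t\mapsto E[x(t)\mid\mathcal F_\infty]$ is analytic in mean square, so its restriction to $t\le0$ determines $x_1$. The samples have a positive continuous spectral density, so $x_1$ is nondegenerate given $\mathcal F_0$. The leak is infinite, and $\mathcal R_m>\mathcal R_*$ at every width. The excess is still exponentially small in $m/d$, by Eq. (8).

### 4.4 Sampling and Noise

**The effect of sampling.** For Poisson sampling, $T=\tau_1/\tau_0$ has $P(T>t)=1/(1+t)$, so $E\log(1+cT)=c\log c/(c-1)$. Since $3\le v_0\le4$, each coordinate carries between 2.24 and 2.45 bits per observation.

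**The effect of noise.** Shi et al. suggest that hidden CSSC may cope with noisy data. By Theorem 4, it denoises Matérn signals optimally at a finite width. That width grows like $(2d/\gamma)\log(1/\sigma)$ as $\sigma\downarrow0$, although it is finite at $\sigma=0$.

## 5 Discussion

**Limitations.** The results concern what the architecture can represent. The construction uses widely separated scales, and we give no bound on network size or training time. The lower bound keeps the networks fixed as $n\to\infty$. For $m=1$, our proofs show that $\gamma\ge\mathcal L(\bar X)$ is necessary for optimality, but do not give sufficiency.

**Future work.** A version of Eq. (6) for finite length and bounded weights would indicate how much of the capacity is usable in practice.

## 6 Conclusion

Hidden-state spline compensation is a backward channel of capacity $m\gamma$. This number determines the best long-run risk of the model, and the Bayes smoother is within reach exactly when its leak does not exceed it.

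## A Proof of the Spline Exponent

For a null spline, put $\pi_k=(-1)^k\dot N(t_k)$ and $\kappa_k=(-1)^k\ddot N(t_k)$. On interval $k$,
$$(-1)^{k-1}N(t_{k-1}+s)=\pi_{k-1}s\Big(1-\frac{s^2}{\tau_k^2}\Big)+\frac{\kappa_{k-1}}2s^2\Big(1-\frac s{\tau_k}\Big).\tag{11}$$
The $C^2$ condition is therefore
$$\pi_k=2\pi_{k-1}+\tau_k\kappa_{k-1}/2,\qquad\kappa_k=6\pi_{k-1}/\tau_k+2\kappa_{k-1}.\tag{12}$$
With $v_k=\tau_k\kappa_k/\pi_k$, this is Eq. (3) together with $\pi_k=(2+r_k/2)\pi_{k-1}$.

The map $v_{k-1}\mapsto v_k$ takes values in $[3,4]$. In logarithmic coordinates its derivative is $r_k/((3+r_k)(4+r_k))<1/7$. Iteration from the remote past gives a unique solution, and $v_k$ is a function of $(\tau_j)_{j\le k}$. Normalizing $\pi_0=1$, we obtain
$$\pi_k\ge2\pi_{k-1},\qquad 0<|N|\le\tau_k\pi_k\quad\text{on }(t_{k-1},t_k).\tag{13}$$
The ergodic theorem gives the limit in Eq. (4).

By Eq. (12), $\pi_1\kappa_1/(\pi_0\kappa_0)=7+r_1+12/r_1$. Since $\log(\kappa_k/\pi_k)$ is stationary and integrable,
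$$2\gamma=E\log(7+r_1+12/r_1)\ge\log(7+4\sqrt3)=2\log(2+\sqrt3).$$
Equality forces $r_k=2\sqrt3$, hence $v_k=2\sqrt3$ and $\tau_k=\tau_{k-1}$. Conversely, constant gaps give $r_k=v_k=2\sqrt3$. ∎

## B Proof of the Optimal Risk

Write $\xi_i^j=(\xi_i,\dots,\xi_j)$. A *code* of length $n$ and rate $R$ consists of a message $Q=Q(\xi_1^n)$ with at most $e^{nR}$ values, and outputs $\hat X_k$ that are functions of $(Q,\xi_1^k)$. Its distortion is $\frac1n\sum_kE\|X_k-\hat X_k\|^2$. Let $D_X(R)$ be the infimum over all lengths and codes. Define $D_Y$ in the same way, with a rule $Y$ as the target. Concatenating codes shows that these bounded nonincreasing functions are convex, hence continuous on $(0,\infty)$.

We prove five lemmas and then combine them.

**Lemma 5.** *For a rule $Y$ and $R>0$, $D_Y(R)=0$ if and only if $\mathcal L(Y)\le R$.*

*Proof.* Suppose $D_Y(R)=0$. Let $V_k$ be a fixed finite-valued function of $Y_{k-L}^k$. The leak is the supremum of $I(V_0;\xi_1\mid\mathcal F_0)$ over all such functions and all $L$. For any code of rate $R$, telescoping $H(Q\mid\mathcal F_k)$ gives
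$$nR\ge\sum_{k=L+1}^nI(Q;\xi_{k+1}\mid\mathcal F_k)\ge\sum_{k=L+1}^n\big[I(V_0;\xi_1\mid\mathcal F_0)-H(V_k\mid Q,\mathcal F_k)\big].$$
Choose compact subsets of the level sets of the function, with total probability at least $1-\eta$. Their mutual distances exceed some $2\delta>0$. Guess $V_k$ from the set nearest to the outputs $k-L,\dots,k$. The error probabilities, summed and divided by $n$, are at most $\eta+(L+1)\delta^{-2}D$, where $D$ is the distortion. By concatenation, there are arbitrarily long codes with arbitrarily small $D$. Fano's inequality gives $I(V_0;\xi_1\mid\mathcal F_0)\le R$.

Conversely, suppose $\mathcal L(Y)\le R$. Let $V_k$ now be a finite quantization of $Y_k$ with $E\|Y_k-V_k\|^2<\epsilon$. Summation by parts gives
$$\sum_{k=1}^nH(V_k\mid V_1^{k-1},\mathcal F_k)=\sum_{k=1}^{n-1}I(V_1^k;\xi_{k+1}\mid\mathcal F_k)+H(V_1^n\mid\mathcal F_n)\le nR+\sum_{j=0}^{n-1}H(V_0\mid\mathcal F_j).$$
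The last sum is $o(n)$, since $V_0$ is $\mathcal F_\infty$-measurable. Hence $H(V_0\mid V_{-\infty}^{-1},\mathcal F_0)\le R$, and $H(V_0\mid V_{-L}^{-1},\xi_{-L}^0)<R+\epsilon$ for some $L$.

We use arithmetic decoding. The messages are the points $i/M\in[0,1)$, where $M=\lceil e^{n(R+2\epsilon)}\rceil$. The decoder starts from $[0,1)$. At step $k$ it splits its current interval according to the conditional law of $V_k$ given the last $L$ decoded values and $\xi_{k-L}^k$, using equal parts if $k\le L$. It keeps the part containing the message and outputs the corresponding value. By the ergodic theorem, with probability tending to one the interval of the true string $V_1^n$ is longer than $1/M$, and so contains a message.

The encoder sends the message whose output is closest to $(E[V_k\mid\xi_1^n])_{k\le n}$. Martingale convergence gives $\frac1n\sum_kE\|V_k-E[V_k\mid\xi_1^n]\|^2\to0$, so the distortion relative to $V$ tends to zero. Thus $D_Y(R+3\epsilon)\le\epsilon$, and continuity finishes the proof. ∎

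Write $\mathrm jc=(c,\dot c,\ddot c)$ for the jet of a curve.

**Lemma 6.** *Let $c$ be piecewise cubic on $[t_0,t_n]$ with $c(t_k^+)=0$ for $k<n$. Put $J_k=\mathrm jc(t_k^-)-\mathrm jc(t_k^+)$ for $0<k<n$, $J_0=(0,0,-\ddot c(t_0^+))$ and $J_n=(c(t_n^-),0,\ddot c(t_n^-))$. There is an almost surely finite stationary sequence $W_k$, depending only on the gaps, such that*
$$|c|+|\dot c|\le W_k\sum_{j=0}^n(2/3)^{|j-k|}|J_j|\quad\text{on }(t_{k-1},t_k).$$

*Proof.* Write $J_k=(J_k^0,J_k^1,J_k^2)$, $M_k=\ddot c(t_k^+)$ and $M_n=0$. As in Theorem 1 of Shi et al., computing the slopes at $t_k$ gives
$$\tau_kM_{k-1}+2(\tau_k+\tau_{k+1})M_k+\tau_{k+1}M_{k+1}=6J_k^1+\frac{6J_{k+1}^0}{\tau_{k+1}}-\frac{6J_k^0}{\tau_k}-2\tau_kJ_k^2-\tau_{k+1}J_{k+1}^2.$$
Divide by $\tau_k+\tau_{k+1}$, and add the rows $2M_0=-2J_0^2$ and $2M_n=0$. The matrix is twice the identity plus a nonnegative tridiagonal matrix with row sums at most 1. The Neumann series bounds entry $(k,j)$ of its inverse by $2^{-|k-j|}$.

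Let $\chi_k=\max(\tau_k^{\pm2},\tau_{k+1}^{\pm2})$. The right side of row $j$ is at most $C\chi_j(|J_j|+|J_{j+1}|)$. On interval $k$ we have $|c|+|\dot c|\le C\chi_k(|J_k|+|M_{k-1}|+|M_k|)$. So we may take $W_k=C'\chi_k\sup_j(3/4)^{|j-k|}\chi_j$. This is finite by Borel–Cantelli, since $E\log\chi_1<\infty$. ∎

For the compensation of a model, $J_k=\mathrm jh(t_k^+)-\mathrm jh(t_k^-)$ when $0<k<n$.

**Lemma 7.** *Every admissible model of width $m\ge1$ satisfies $\liminf_n\frac1nE\int_{t_0}^{t_n}|x-o|^2\ge D_X(m\gamma)$.*

*Proof.* Let $Z=\dot c(t_0^+)$. A cubic is determined by its jet at the left end and its value at the right end. Given $Z$, the constraints therefore determine $c$ from left to right, and
$$\hat h=h^\circ+N^\circ Z.$$
Here $N^\circ$ is the null spline with $(\pi_0,\kappa_0)=(1,0)$. On interval $k$, both $h^\circ$ and $N^\circ$ are functions of $\xi_0^k$.

Positivity in Eqs. (11–12) gives $|N^\circ|\le|N|\le t_n\pi_n$ on $[t_0,t_n]$. Admissibility gives $|J_k|\le C(n+t_n)$, so $|Z|=O(n)$ almost surely by Lemma 6. Thus, for $\eta>0$, the event
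$$|Z|_\infty\le e^{n\eta},\qquad\sup|N^\circ|\le e^{n(\gamma+\eta)}$$
has probability tending to one. On this event, send $Z$ rounded to multiples of $e^{-n(\gamma+2\eta)}$. Since $g$ is Lipschitz, the decoder recovers $o$ within $Ce^{-n\eta}$. Off the event, send a special message that makes every output zero. This adds $o(1)$ to the distortion, because the averages of $\|X_k\|^2$ are uniformly integrable.

With output zero on interval 0, we have a code for the block $\xi_0^n$ of rate $m(\gamma+3\eta)+o(1)$. Let $n\to\infty$ and then $\eta\to0$. ∎

For the construction, write $\langle U\rangle=E\log(1+|U|)$, which is subadditive. We use two standard facts.

- Tanh networks are dense in $C^0$ and $C^1$ on compact sets, and in $L^2$ of any finite measure (Hornik, 1991).
- For $m\ge2$, finitely many orientation-preserving germs of diffeomorphisms of $\mathbb R^m$, with distinct base points and distinct image points, extend to one diffeomorphism. This follows by applying the disc theorem (Hirsch, 1976, Ch. 8, §3) repeatedly in the connected complement of the points already placed.

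**Lemma 8.** *Let $m\ge2$. Let $A_k\in(\mathbb R^m)^3$ be a fixed function of $(\xi_j)_{j\le k}$ with $\langle A_1\rangle<\infty$. Let $\Gamma=\Gamma_i\in\mathbb R^m$ on $[s_i,s_{i+1})$, where $0=s_1<\dots<s_q<s_{q+1}=\infty$ and the distribution function of $\tau_1$ is differentiable at $s_2,\dots,s_q$. For every $\epsilon>0$ there are tanh networks $f$ and $\mathrm{RNNCell}$, an integer $k_0$, and a stationary sequence $\Delta_k$ with $\langle\Delta_1\rangle<\epsilon$, such that for $k\ge k_0$,*
$$|\mathrm jh(t_k^+)-A_k|+|\mathrm jh(t_k^-)-(\Gamma(\tau_k),0,0)|+\int_0^{\tau_k}|h(t_{k-1}+s)-\Gamma(s)|\,ds\le\Delta_k.\tag{14}$$

*Proof.* **Memory.** Fix $\delta>0$. By truncation and martingale convergence, there are an even integer $b$, a measurable labeling $\ell(\xi)\in\{0,2,\dots,b-2\}$, a length $L$, and a table $A(w)$ with $\langle A_k-A(w_k)\rangle<\delta$. Here $w_k=(\ell(\xi_k),\dots,\ell(\xi_{k-L+1}))$.

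The intervals $U_w=\sum_{i=1}^Lw^{(i)}b^{-i}+[0,b^{-L}]$ are disjoint. The recursion $\mu_k=(\mu_{k-1}+\ell(\xi_k))/b$ gives $\mu_k\in U_{w_k}$ whenever $\mu_{k-L}\in[0,1]$.

**Geometry.** Identify $(u,\mu)$ with $(u,\mu,0,\dots,0)$. There is a diffeomorphism $\Psi$ such that, for every $w$ and $\mu\in U_w$, the curve $u\mapsto\Psi(u,\mu)$ has jet within $\delta$ of $A(w)$ at $u=0$, and lies within $\delta$ of $\Gamma_i$ at $u=i$.

To obtain it, perturb the target positions to be distinct and the target velocities to be nonzero. A jet $(A^0,A^1,A^2)$ is realized by the germ $z\mapsto A^0+Tz+\frac12A^2z_1^2$, where $T$ has first column $A^1$ and $\det T>0$. The extension fact gives the claim at the midpoints of the $U_w$. Then precompose with a diffeomorphism of the $\mu$-axis that squeezes each $U_w$ toward its midpoint.

**Clock.** Let $\beta$ be smooth and nondecreasing, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. For small $\eta>0$, put
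$$\varphi(s)=\eta\tanh s+(1-\eta)\int_0^s\big(1-\beta(u/\eta)\big)du+\sum_{i=1}^q\beta\Big(\frac{s-s_i}\eta\Big).$$
Then $\dot\varphi>0$ and $\mathrm j\varphi(0)=(0,1,0)$. On $[s_i+\eta,s_{i+1})$, each of $|\varphi-i|$, $|\dot\varphi|$ and $|\ddot\varphi|$ is at most $2\eta$. On $\mathcal T=\bigcup_i[s_i,s_i+\eta]$, the two derivatives are $O(\eta^{-2})$.

The function $v=\dot\varphi\circ\varphi^{-1}$ is quadratic near $\varphi(\infty)$, so it extends smoothly from $[0,\varphi(\infty))$ to $\mathbb R$. Let $f_0$ be the push-forward of the field $v(u)\partial_u$ by $\Psi$. Its trajectories include $s\mapsto\Psi(\varphi(s),\mu)$.

**Cell.** By Lusin's theorem, $\ell$ is continuous on a compact set $\mathcal K$ of probability as close to one as we wish. By Tietze's theorem, there is a continuous $\tilde\ell$ with values in $[0,b-2]$ and $\tilde\ell(\varphi(\tau),x)=\ell(\tau,x)$ on $\mathcal K$. Let the cell send the state $\Psi(u,\mu,\dots)$ and the input $x$ to
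$$\Psi\big(0,(\bar\mu+\tilde\ell(u,x))/b\big),$$
where $\bar\mu$ is $\mu$ clipped to $[0,1]$.

Let $G_k$ be the event that $\xi_{k-L-1},\dots,\xi_k\in\mathcal K$. On $G_k$ we have $\mu_{k-1}\in U_{w_{k-1}}$ and $\mu_k\in U_{w_k}$, whatever the state was at $t_{k-L-1}^-$. The left side of Eq. (14) is then at most
$$|A_k-A(w_k)|+(2\delta+C_1\eta)(1+\tau_k)+C_1\eta^{-2}\mathbf 1\{\tau_k\in\mathcal T\},\tag{15}$$
where $C_1$ is independent of $\eta$ and $\mathcal K$.

**Networks.** Take a centered open cube containing $\Psi([0,q+2]\times[0,1])$, and a larger closed ball $\mathcal B$. Modify $f_0$ near $\partial\mathcal B$ to point strictly inward, and approximate it in $C^1(\mathcal B)$ by a tanh network. Approximate the cell uniformly, for states in $\mathcal B$ and inputs occurring in $\mathcal K$, by a tanh network. A final scaled tanh layer keeps all its values in the cube.

The state now stays in $\mathcal B$, so the left side of Eq. (14) is always at most $|A_k|+C_2(1+\tau_k)$, with $C_2$ independent of $\mathcal K$. On $G_k$, compare the network with the exact system started from the same state at $t_{k-L-1}^-$. Only $L+2$ updates and a bounded time are involved. By uniform continuity, sufficiently close approximations add at most $\delta$ to Eq. (15).

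Let $\Delta_k$ be Eq. (15) plus $\delta+(|A_k|+C_2(1+\tau_k))\mathbf 1_{G_k^c}$. We have $P(\tau_1\in\mathcal T)\log(1/\eta)\to0$, by differentiability at $s_2,\dots,s_q$ and by $E|\log\tau_1|<\infty$ at $s_1=0$. Choosing $\delta$, then $\eta$, then $\mathcal K$ makes $\langle\Delta_1\rangle<\epsilon$. ∎

**Lemma 9.** *Let $m\ge2$ and $\epsilon>0$. There is a rule $Y$ with $\mathcal R(Y)\le D_X(m\gamma)+\epsilon$ such that the quantity in Eq. (2), with $Y$ in place of the signal, is zero.*

*Proof.* **Blocks.** Take a code of rate $R<m\gamma$ and distortion below $D_X(m\gamma)+\epsilon/2$. By truncation, assume its outputs are bounded pointwise by a constant $C$ and vanish beyond $\tau_k$. Concatenate it to a large length $B$. Label its messages by distinct points of $\{0,1/K,\dots,1-1/K\}^m$, where $K=\lceil e^{BR/m}\rceil$. Let $Z_a$ be the label for the block $\xi_{a+1}^{a+B}$.

Suppose first that $(\xi_k)$ is aperiodic. Rokhlin's lemma gives a stationary set of markers $\mathcal S\subset\mathbb Z$, determined by the observations, with spacings at least $B$ and $BP(0\in\mathcal S)>1-1/B$. We may assume $\{a\in\mathcal S\}\in\mathcal F_a$. To arrange this, approximate the marker event by one depending on finitely many observations, delete markers that are too close together, and delay all markers by a fixed amount.

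On interval $k$, define
$$y(t)=N(t)\sum_{a\in\mathcal S,\ a\ge k-B}\frac{Z_a}{\dot N(t_a)}.$$
If $a\in\mathcal S$ and $a<k\le a+B$, Eq. (13) gives, inside that interval,
$$\big|y(t)\dot N(t_a)/N(t)-Z_a\big|_\infty\le2\pi_a/\pi_{a+B}.$$
Rounding therefore recovers $Z_a$ outside the event $F_a=\{\pi_{a+B}\le4K\pi_a\}$. By Theorem 1, $P(F_a)\to0$ as $B\to\infty$.

Define $Y_k(s)$ by rounding at $t=t_{k-1}+s$ and evaluating the code's output for that message. Use zero if the label is unused or no block covers $k$. Then $Y_k(s)$ is a bounded measurable function of $(\xi_j)_{j\le k}$, $s$ and $y(t_{k-1}+s)$.

Let $\Theta$ be the code's total loss on block $1,\dots,B$, plus $2\cdot\mathbf 1_{F_0}\sum_{k=1}^B(\|X_k\|^2+C^2\tau_k)$. The events $\{-j\in\mathcal S\}$, $0\le j<B$, are disjoint. After a further fixed delay of the markers, we therefore have $E[\Theta\mathbf 1\{0\in\mathcal S\}]\le E\Theta/B$. Stationarity gives
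$$\mathcal R(Y)\le E\Theta/B+E\big[\|X_1\|^2\mathbf 1\{\text{no block covers }1\}\big].$$
By uniform integrability, this is below $D_X(m\gamma)+\epsilon$ for large $B$. Fix such a $B$.

If $(\xi_k)$ is periodic, then $\mathcal F_k=\mathcal F_\infty$. In that case take $y=0$ and let $Y$ be a truncation of $\bar X$.

**Decoder.** Work in $L^2$ of the finite measure $\mathbf 1\{0<s<\tau_1\}\,dP\,ds$, and let $\mathbf e$ be a coordinate vector. Each of the following steps approximates $Y_1(s)$ with arbitrarily small error.

1. By martingale convergence, approximate it by a bounded function of $(\zeta_1,s,y(s))$. Here $\zeta_1$ is $\mathcal F_1$-measurable and takes finitely many integer values. Let $\zeta_k$ be its shifts.
2. Put $c^*(t_{k-1}+s)=y(t_{k-1}+s)+\Lambda\zeta_ks^3\mathbf e$. For large $\Lambda$, rounding $\mathbf e\cdot c^*(s)/(\Lambda s^3)$ recovers $\zeta_1$, and hence $y(s)$, outside a set of small measure. We obtain a bounded function of $(s,c^*(s))$, which by density may be taken Lipschitz.
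3. Replace its first argument by the grid point $s_i\le s<s_{i+1}$, for a fine and long grid as in Lemma 8. Such grids exist because a distribution function is differentiable almost everywhere.
4. Put $\Gamma_i=\Lambda'i\,\mathbf e$. For large $\Lambda'$, rounding recovers $i$ and $c^*(s)$ from $\Gamma(s)+c^*(s)$ outside a set of small measure.

Consequently some tanh network $g$ makes $g(\Gamma(s)+c^*(s))$ as close to $Y_1(s)$ as desired. Fix $g$, $\Gamma$ and $c^*$.

**Dynamics.** The piecewise cubic $c^*$ satisfies $c^*(t_k^+)=0$. Its jumps $J_k^*=\mathrm jc^*(t_k^-)-\mathrm jc^*(t_k^+)$ are
$$J_k^*=(\tau_k^3,3\tau_k^2,6\tau_k)\Lambda\zeta_k\mathbf e+\mathbf 1\{k-B\in\mathcal S\}\big(0,\dot N(t_k),\ddot N(t_k)\big)\frac{Z_{k-B}}{\dot N(t_{k-B})},$$
with no second term in the periodic case. Although $c^*$ depends on the future, $J_k^*$ is $\mathcal F_k$-measurable. Also $\langle J_1^*\rangle<\infty$, by Appx. A. Apply Lemma 8 with $A_k=(\Gamma(\tau_k),0,0)+J_k^*$.

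Let $c$ be the compensation of the resulting model. The jumps of $c-c^*$ are at most $\Delta_k$ for $k_0\le k<n$. The remaining $k_0+1$ terms in Lemma 6 are bounded in probability, uniformly in $n$. Hence
$$\int_0^{\tau_k}\big|(\hat h-c^*)(t_{k-1}+s)-\Gamma(s)\big|\,ds\le T_k+o_P(1),\qquad T_k=\Delta_k+\tau_kW_k\sum_{j\in\mathbb Z}(2/3)^{|j-k|}\Delta_j,$$
as $\min(k,n-k)\to\infty$. Since $g$ is bounded and Lipschitz, the long-run mean squared distance between $g(\hat h)$ and $g(\Gamma+c^*)$ is at most $C_gE\min(\tau_1,T_1)$.

For each $\delta>0$, stationarity gives
$$\sum_{j\in\mathbb Z}P\big(\Delta_{1+j}>\delta(4/3)^{|j|}\big)\le C_\delta\langle\Delta_1\rangle.$$
So $T_1\to0$ in probability as $\langle\Delta_1\rangle\to0$. Dominated convergence finishes the proof. ∎

**Proof of Theorem 2.** Lemmas 7 and 9 show that $\mathcal R_m=D_X(m\gamma)$ for each variant of Eq. (2).

If $\mathcal L(Y)\le m\gamma$, then $D_Y(m\gamma)=0$ by Lemma 5. The triangle inequality gives $D_X(m\gamma)\le\mathcal R(Y)$. Conversely, take the rule $Y$ of Lemma 9 and apply Lemma 7 with $Y$ as the signal. This gives $D_Y(m\gamma)=0$, so $\mathcal L(Y)\le m\gamma$ by Lemma 5. Eq. (6) follows.

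Finally, the outputs of a code are $\mathcal F_\infty$-measurable, so $D_X=\mathcal R_*+D_{\bar X}$. Lemma 5, applied to $\bar X$, gives the criterion for $\mathcal R_m=\mathcal R_*$. ∎

## C Proof of the Gaussian Risk

Let $\mathcal E(\theta)$ be the sum in Eq. (7). It is convex in $\theta$. When $|\theta|\le1$, the map $(b_l)\mapsto(\sum_i\theta_ib_{l+i})_l$ is an $\ell^2$ contraction. Approximating $(b_l)$ by finitely supported sequences shows that $\mathcal E$ is continuous under coefficientwise convergence. The minimum is therefore attained.

**Lower bound.** Let $\mathcal L(Y)\le m\gamma$ and $\mathcal G_k=\mathcal F_k\vee\sigma(Y_j:j\le k)$. For coordinate $r$, let $\alpha_r$ be the $L^2$ norm of $\varepsilon_1-E[\varepsilon_1\mid\mathcal G_0]$. The Gaussian law maximizes entropy at a given variance, so $\mathcal L(Y)\ge-\sum_r\log\alpha_r$. Thus each $\alpha_r$ is positive, and their mean is at least $e^{-m\gamma/d}=\alpha$.

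Fix a coordinate. The martingale differences $u_k=(\varepsilon_k-E[\varepsilon_k\mid\mathcal G_{k-1}])/\alpha_r$ are orthonormal. Put $\theta_i=E[\varepsilon_{k+i}u_k]$. Then $\theta_i=0$ for $i<0$ and $\theta_0=\alpha_r$. The matrix of inner products between two orthonormal sequences is a contraction, so $|\theta|\le1$ on the disc.

We have $\bar X_0=E[X_0\mid\mathcal F_0]+\sum_{j\ge0}b_j\varepsilon_{j+1}$. Hence, for $l\ge0$,
$$E[(\bar X_0-Y_0)u_{l+1}]=\sum_i\theta_ib_{l+i}.$$
By Bessel's inequality, this coordinate contributes at least $\mathcal E(\theta)$ to $\mathcal R(Y)-\mathcal R_*$. Average the $d$ functions $\theta$, and use convexity and Theorem 2.

**Upper bound.** By Schur's algorithm, any initial segment of the coefficients of a feasible $\theta$ is shared by a finite Blaschke product with real coefficients (Garnett, 1981, Ch. I). It suffices to treat such a product.

Since $|\theta|=1$ on the circle, the variables $u_k=\sum_i\theta_i\varepsilon_{k+i}$ are orthonormal. In each coordinate, set
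$$Y_k=\bar X_k-\sum_{l>k}E[\bar X_ku_l]\,u_l.$$
This rule has excess risk $d\,\mathcal E(\theta)$. The Gaussian variable $u_1$ is orthogonal to the past observations, to $(Y_k)_{k\le0}$, and to $\varepsilon_1-\theta_0u_1$. It is therefore independent of all of them jointly. So the conditional entropy of $\varepsilon_1$ given $\mathcal G_0$ is at least the entropy of $\theta_0u_1$. It follows that $\mathcal L(Y)\le-d\log\theta_0\le m\gamma$, and Theorem 2 gives Eq. (7).

**Special cases.** The constant $\theta=\alpha$ gives Eq. (8). If $b_j=\rho^jb_0$, then $d\,\mathcal E(\theta)=\theta(\rho)^2(\mathcal R_{\rm on}-\mathcal R_*)$. By the Schwarz–Pick lemma, the least feasible value of $|\theta(\rho)|$ is $(\alpha-|\rho|)_+/(1-\alpha|\rho|)$, attained by a disc automorphism. ∎

## D Proof of the Matérn Leak

Given the gaps, all variables are Gaussian. We first take $d=1$. The state $\mathbf s_k=(x,\dot x,\dots,x^{(p-1)})(t_k)$ satisfies $\mathbf s_1=\Phi\mathbf s_0+\mathcal N(0,\Omega)$, where
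$$\Phi=e^{F\tau_1},\qquad\Omega=\int_0^{\tau_1}e^{Fs}\mathbf e_p\mathbf e_p^\top e^{F^\top s}ds\succ0,$$
and $F$ is the companion matrix of $(z+\lambda)^p$.

Let $u_k$ be the part of the state that is not observed exactly: all of $\mathbf s_k$ if $\sigma>0$, and its last $p-1$ entries otherwise. If $p=1$ and $\sigma=0$, the leak is zero, which agrees with Eq. (10) because $S=e^{-\lambda\tau_1}\psi(\tau_1)$. In the other cases, put
$$P_k=\operatorname{Cov}(u_k\mid\mathcal F_k),\qquad z_k=E[u_k\mid\mathcal F_\infty]-E[u_k\mid\mathcal F_k].$$
The matrices $P_k$ are bounded. Conditioning further on $\mathbf s_{k-1}$ shows that they are uniformly positive definite.

**Reduction to a determinant.** For $t\le0$, the Markov property gives
$$E[x(t)\mid\mathcal F_\infty]=E[x(t)\mid\mathcal F_0]+\operatorname{Cov}(x(t),u_0\mid\mathcal F_0)P_0^{-1}z_0.\tag{16}$$
Conversely, the value and left derivatives of this curve at 0 determine $E[u_0\mid\mathcal F_\infty]$. Hence $\mathcal L(\bar X)=I(\xi_1;z_0\mid\mathcal F_0)$.

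The differential entropy $\mathsf h(z_0\mid\mathcal F_0)$ is finite. It is bounded above because $z_0$ has finite variance. For a lower bound, condition also on all gaps. Then $z_0$ is Gaussian, and regression on $x_1,\dots,x_p$ shows that its covariance is at least $cP_0O^\top OP_0$ for a constant $c>0$. Here $O$ maps $u_0$ to the values at $t_1,\dots,t_p$ of the corresponding solution of the homogeneous equation. A nonzero solution is $e^{-\lambda t}$ times a polynomial of degree below $p$. So $O$ is injective, uniformly over the compact range of gaps.

The smoothing recursion of Rauch et al. (1965) reads
$$z_0=Gz_1+E[u_0\mid\mathcal F_1]-E[u_0\mid\mathcal F_0],\tag{17}$$
where $G$ is the regression matrix of $u_0$ on $u_1$ given $\mathcal F_1$. We show below that $\log|\det G|$ is bounded. Stationarity then gives
$$\mathcal L(\bar X)=\mathsf h(z_0\mid\mathcal F_0)-\mathsf h(z_0\mid\mathcal F_1)=-E\log|\det G|.$$

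**The determinant.** Let $\Sigma=\operatorname{Cov}(u_0\mid\mathcal F_1,u_1)$. The cross term in the Gaussian transition density gives $G=\Sigma[\Phi^\top\Omega^{-1}]_{uu}$, where the subscript selects the entries belonging to $u$. Factoring the conditional covariance determinant of $(u_0,x_1,u_1)$ in two orders gives
$$S\det P_1\det\Sigma=\det P_0\det\Omega\cdot\begin{cases}\sigma^2,&\sigma>0,\\1,&\sigma=0.\end{cases}$$
If $\sigma>0$, the selected block is the whole matrix, with determinant $\det\Phi/\det\Omega$. If $\sigma=0$, Cramer's rule multiplies this determinant by
$$(\Omega\Phi^{-\top})_{11}=\int_0^{\tau_1}\phi(s)\phi(s-\tau_1)\,ds=\pm\psi(\tau_1),\qquad\phi(s)=\frac{s^{p-1}e^{-\lambda s}}{(p-1)!}.$$
In both cases,
$$|\det G|=\frac{\det P_0}{\det P_1}\,\frac{\psi(\tau_1)}S\,e^{-p\lambda\tau_1}.$$
Since $E\log\det P_0=E\log\det P_1$, Eq. (10) follows for $d=1$. For general $d$, the same argument applies to the stacked state, whose regression matrix consists of $d$ copies of $G$.

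In the two special cases of Theorem 4, $z_k$ is scalar in each coordinate and $G$ is constant. The last two terms of Eq. (17) together form a multiple of $\varepsilon_1$, so $E[z_0\varepsilon_{j+1}]=G^jE[z_0\varepsilon_1]$. Eq. (16) gives $b_j=G^jb_0$, and Eq. (9) holds with $\rho=G$. ∎
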